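\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}

\begin{document}
\title{Iterative Decoding Attains the Optimal Error\\ of Locally Tree-Like Gradient Codes}
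\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal decoding of an approximate gradient code is a sparse least squares problem that may be arbitrarily ill-conditioned. Charles, Papailiopoulos and Ellenberg asked for the optimal error of Bernoulli and expander codes, and suggested approaching it through an iterative decoder whose error is a sum of walk counts. We prove that for every bounded-degree code of large girth, with non-zero coefficients of comparable size and random stragglers, a constant number of iterations comes arbitrarily close to the optimal error once an arbitrarily small fraction of uncoded nodes is added. No expansion or conditioning is assumed. For Bernoulli codes and regular graphs with few short cycles no nodes need to be added, and we determine the limiting optimal error at fixed load for every straggler rate. The girth assumption cannot be dropped: there are codes of load four on which optimal decoding recovers almost everything and iterative decoding almost nothing.
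\end{abstract}

\section{Introduction}

A synchronous distributed computation must either wait for its slowest nodes or do without their output. Gradient coding \cite{tandon} assigns each of $k$ gradients to several nodes, so that the sum can be recovered without these stragglers. Exact recovery requires a load proportional to the number of stragglers. Approximate gradient codes \cite{raviv,cpe} tolerate a constant fraction $\delta$ of stragglers with a small load $s$, in exchange for a small error.

The least error a linear decoder can achieve is the squared distance from the all-ones vector to the span of a sparse random matrix. Raviv et al.\ \cite{raviv} studied codes given by adjacency matrices of expanders, and Charles, Papailiopoulos and Ellenberg \cite{cpe} introduced the Bernoulli Gradient Code (BGC). Both papers bound the error of a one-step decoder, which gives all responses the same weight. The simulations in \cite{cpe} show that optimal decoding does much better, and bounding the optimal error of these two codes is the first open problem posed there. Another is to obtain such bounds from an iterative decoder, whose error after $t$ steps is an alternating sum of walk counts.

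Optimal decoding has since been analyzed for other codes. For block designs it reduces to one-step decoding \cite{kadhe}. Glasgow and Wootters \cite{gw} treat codes in which each node holds two data blocks, where the error can be read off from the components of a graph. DeMichele, Glasgow and Moreira \cite{dgm} treat certain rectangular random matrices by classifying their linear dependencies. Wang, Liu and Shroff \cite{wls} prove lower bounds on the load and give a code with a peeling decoder. In the last three works almost every task is recovered exactly or nearly so. This is not the case for the two codes above. They have fewer responses than distinct tasks, and the residual is spread over the whole graph.

The difficulty with walk counting is an exchange of limits. The iterative error converges to the optimal error when $t\to\infty$ with $k$ fixed, whereas walks are easy to count when $k\to\infty$ with $t$ fixed. Korada and Urbanke \cite{ku} study such an exchange for LDPC codes; there, moreover, iterative decoding is generally worse than optimal decoding \cite{ru}. For the \emph{rank} of a sparse integer matrix the limits do commute, by L\"uck's approximation theorem \cite{luck,atv}, and Bordenave, Lelarge and Salez \cite{bls} computed the limiting rank of sparse random graphs. These results say that few singular values are small and non-zero. They do not prevent a given vector from concentrating on those few directions, and we will see that this can happen.

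\paragraph{Our Contributions}
We show that large girth and random stragglers make the optimal decoding error a local quantity. After an arbitrarily small fraction of uncoded nodes is added, a number of iterations independent of $k$ matches the optimal error of the original code to any prescribed accuracy. Decoding then takes linear time. The result holds for any bounded right-hand side, so it is a general statement about sparse least squares. In contrast with the local solvers of \cite{akp}, which approximate the solution rather than the residual, it involves no condition number.

For BGCs and for regular graphs with few short cycles, we show that the added nodes are unnecessary. The normalized optimal error converges, and its limit is an explicit function of expected walk counts on a random tree. This settles both problems from \cite{cpe} for these codes at fixed load. For large loads, optimal decoding improves on one-step decoding by a factor asymptotic to $\delta$. Finally, we show by example that neither the girth nor the added nodes can be omitted from the general theorem.

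\section{Setup}

\subsection{Notation}
Vectors and matrices are bold, $\ones$ is the all-ones vector, and $\be_i$ is a standard basis vector. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The bipartite graph $\Gamma(\G)$ has a vertex for each row $i$ and each column $j$ of $\G$, with an edge $i\sim j$ when $\G_{ij}\ne0$. The degree of a vertex $u$ is $d_u$, and $B_\ell(Z)$ is the set of vertices within distance $\ell$ of a set $Z$. Column $j$ of $\G$ is $\g_j$. Throughout, $q=1-\delta$.

\subsection{Problem Statement}
A gradient code is a $k\times n$ real matrix $\G$. Node $j$ returns $\sum_i\G_{ij}f_i$, and the master wants $\sum_if_i$. Each node straggles independently with probability $\delta\in(0,1)$, and $\A$ is the submatrix of surviving columns. Following \cite{cpe}, the \emph{optimal decoding error} is
$$\err(\A)=\min_\x\|\A\x-\ones\|^2.$$

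\medskip\noindent{\bf Decoding:}
A \emph{$t$-step decoder} is one whose residual $\ones-\A\x$ equals $p(\A\A^T)\ones$ for a fixed polynomial $p$ of degree at most $t$ with $p(0)=1$. It needs at most $2t$ matrix-vector products. The iteration of \cite{cpe}, adapted there from \cite{zf}, has residual
$$\bu_t(\A)=(\I-\A\A^T/\nu)^t\ones,\qquad \nu\ge\|\A\|^2.$$
Let $\A'$ be obtained from $\A$ by appending each column $\be_i$ independently with probability $\epsilon$. These columns are uncoded nodes that compute one task each.

\begin{theorem}\label{thm:main}
For all $\Delta\ge2$, $\delta\in(0,1)$ and $\epsilon\in(0,\frac12]$ there are $t$ and $g$ with the following property. Let $\G$ have at most $\Delta$ non-zero entries in each row and column, all of absolute value in $[1/\Delta,\Delta]$, and let $\Gamma(\G)$ have girth at least $g$. Then, with $\nu=\Delta^4+1$,
$$\EE\|\bu_t(\A')\|^2\le\EE\,\err(\A)+\epsilon k.$$
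The same holds with $\ones$ replaced by any vector in $[-1,1]^k$.
\end{theorem}

We next consider two families of $k\times k$ codes, with $s$ fixed and $k\to\infty$. In each, $\Gamma(\A)$ seen from a random row converges locally to a Galton--Watson tree $\cT$ whose generations are alternately rows and columns.
\begin{itemize}
\item \emph{Regular codes.} $\G$ is a $0/1$ matrix, possibly random, with $s\ge3$ ones in each row and column, and the expected number of cycles of each fixed length in $\Gamma(\G)$ is $o(k)$. Examples are adjacency matrices of random regular graphs and of the Ramanujan graphs of \cite{lps}. In $\cT$ the root has $\mathrm{Bin}(s,q)$ children, other rows have $\mathrm{Bin}(s-1,q)$ children, and columns have $s-1$ children.
\item \emph{BGCs.} The entries of $\G$ are independent $\mathrm{Bernoulli}(s/k)$, where $s>0$. In $\cT$ rows have $\mathrm{Poi}(qs)$ children and columns have $\mathrm{Poi}(s)$ children.
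\end{itemize}
Let $w_m$ be the expected number of walks of length $2m$ that start at the root of $\cT$. It is a polynomial in $s$ and $q$. Define the non-increasing sequence $\cE_t$ and its limit by
\begin{equation}\label{eq:E}
\cE_t=\min\Big\{\sum_{a,b=0}^tc_ac_bw_{a+b}:\ c_0=1\Big\},\qquad \cE=\lim_{t\to\infty}\cE_t.
\end{equation}
We will see that $\cE_t$ is the limiting normalized error of the best $t$-step decoder.

\begin{theorem}\label{thm:reg}
For regular codes and every $\delta\in(0,1)$, $\err(\A)/k\to\cE$ in $L^1$. With $\nu=s^2$, the limit of $\|\bu_t(\A)\|^2/k$ lies between $\cE$ and $\cE+5s/(\delta^2t)$. As $s\to\infty$,
$$\cE=\big(1+O_\delta(s^{-1/2})\big)\frac{\delta^2}{(1-\delta)s}.$$
\end{theorem}

\begin{theorem}\label{thm:bgc}
For BGCs with any $s>0$ and $\delta\in(0,1)$, $\err(\A)/k\to\cE$ in $L^1$. As $s\to\infty$,
$$\cE=\big(1+O_\delta(s^{-1/2})\big)\frac{\delta}{(1-\delta)s}.$$
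\end{theorem}

In comparison, the one-step decoder of \cite{cpe} has limiting errors $\delta/((1-\delta)s)$ and $1/((1-\delta)s)$ on these two families. Note that Theorem~\ref{thm:reg} does not involve the second eigenvalue of $\G$. In both theorems, $\err(\A)/k$ has the same limit if the survivors form a uniformly random set of size $\lfloor qk\rfloor$, as in \cite{cpe}.

\section{Bounding the Decoding Error}\label{sec:bound}

We compare the optimal error with a regularized error that iterative decoding can reach. Their difference is controlled by a sum over edges of terms $y_i\A_{ij}x_j$, where $\y$ is the regularized residual and $\x$ is an optimal decoding vector. The entries of $\x$ may be enormous. However, $y_i^2$ is the gain from adding an uncoded node \emph{multiplied} by a local scale, and $x_j^2$ is the loss from removing node $j$ \emph{divided} by another. On a tree the second scale dominates the first, so only the gains and losses remain. These are derivatives of bounded monotone functions, as in the area theorem of coding theory \cite{ru}.

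This section and the next use only that the entries of $\ones$ lie in $[-1,1]$.

\subsection{Regularized Decoding}
For $\lambda>0$ let $\bP_\lambda=\lambda(\lambda\I+\A\A^T)^{-1}$, and let $\bP_0$ be the orthogonal projection onto $\ker\A^T$. Put
$$F_\lambda=\ones^T\bP_\lambda\ones=\min_\x\big(\|\A\x-\ones\|^2+\lambda\|\x\|^2\big),$$
so that $\err(\A)=F_0\le F_\lambda\le k$. For $\lambda>0$ the minimizer $\x^\lambda$ has residual $\y=\bP_\lambda\ones$, and $\A^T\y=\lambda\x^\lambda$. Since $(1-z/\nu)^{2t}\le(1+2tz/\nu)^{-1}$ for $z\in[0,\nu]$,
\begin{equation}\label{eq:ut}
\|\bu_t(\A)\|^2\le F_{\nu/(2t)}.
\end{equation}
By the Sherman--Morrison formula, appending a column $\g$ to $\A$ replaces $\bP_\lambda$ by
\begin{equation}\label{eq:update}
\bP_\lambda-\frac{\bP_\lambda\g\g^T\bP_\lambda}{\lambda+\g^T\bP_\lambda\g}.
\end{equation}

Fix $\lambda>0$. The \emph{scale} of a row is $\sigma_i=\lambda+(\bP_\lambda)_{ii}$. The scale of a column is $\sigma_j=\max_{i\sim j}\sigma_i$, or $0$ for a zero column. Let $J_i$ be the decrease in $F_\lambda$ when $\be_i$ is appended. For a column $j$ of $\A$, let $I_j$ be the increase in $F_0$ when it is removed, and let $D_j$ be its squared distance from the span of the other columns. For any minimizer $\x$ of $\|\A\x-\ones\|$,
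\begin{equation}\label{eq:IJ}
J_i=y_i^2/\sigma_i,\qquad I_j=x_j^2D_j.
\end{equation}
The first identity follows from (\ref{eq:update}). The second holds because $I_j$ is the squared norm of the component of $\A\x$ orthogonal to the other columns.

\subsection{Tree-Like Codes}
\begin{definition}
A sequence of possibly random codes $\G$ is \emph{tree-like}, with constants $\Delta\ge1$ and $C_0$, if all non-zero entries have absolute value in $[1/\Delta,\Delta]$, if $\EE\sum_ue^{2\Delta d_u}\le C_0k$, and if for each $\ell$ the expected number of vertices whose ball of radius $\ell$ is not a tree is $o(k)$.
\end{definition}

Here $o(k)$ means $o(1)\cdot k$ along the sequence. In this subsection $\G$ is tree-like, and $C$ depends only on $\Delta$ and $C_0$.

Any graph has at most $\sum_ud_u^m$ walks of length $m$. Indeed, for $m\ge2$ this number is $\sum_{u_0}d_{u_0}\EE[d_{u_1}\cdots d_{u_{m-1}}]$ for simple random walk from $u_0$, and the bound follows from H\"older's inequality and stationarity. In particular $\EE\sum_u|B_\ell(u)|^2=O_\ell(k)$. By Cauchy--Schwarz, every random set $Z$ therefore satisfies
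\begin{equation}\label{eq:ball}
\EE|B_\ell(Z)|\le C_\ell\sqrt{k\,\EE|Z|}.
\end{equation}
Let $\bH=\left(\begin{smallmatrix}0&\A\\ \A^*&0\end{smallmatrix}\right)$. Then $\bP_\lambda$ is the row block of $\lambda(\lambda\I+\bH^2)^{-1}$.

\begin{lemma}\label{lem:poly}
Let $f:\mathbb{R}\to\mathbb{R}$ be continuous with at most polynomial growth, and let $\gamma>0$. There is a polynomial $p$ such that, for every complex matrix $\A$ with entries bounded by $\Delta$ and every $\mathbf{b}$ with entries bounded by $1$,
$$\|(f-p)(\bH)\|_F^2+\|(f-p)(\bH)\mathbf{b}\|^2\le\gamma\sum_ue^{2\Delta d_u}.$$
\end{lemma}
\begin{proof}
By Bernstein's weighted approximation theorem \cite{lubinsky}, $\sup_z|f(z)-p(z)|e^{-|z|}$ can be made arbitrarily small. So we may take $|f-p|^2\le\frac\gamma2\cosh(2z)$. By the bound on walks, both $\tr\cosh(2\bH)$ and $\mathbf{b}^*\cosh(2\bH)\mathbf{b}$ are at most $\sum_u\cosh(2\Delta d_u)$.
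\end{proof}

\begin{lemma}\label{lem:off}
Fix $\lambda>0$ and $\ell$. The expected sum of $(\bP_\lambda)_{ii'}^2$, over pairs of distinct rows joined in $\Gamma(\G)$ by a path of length at most $\ell$ through a straggler, is $o(k)$.
\end{lemma}
\begin{proof}
Approximate $\lambda/(\lambda+z^2)$ by $p$ as in Lemma~\ref{lem:poly}. If the ball of radius $\ell+\deg p$ around $i$ is a tree, then $p(\bH)_{ii'}=0$, since every short walk from $i$ to $i'$ visits the straggler. Such rows contribute at most $\gamma C_0k$ in expectation. Each of the other $o(k)$ rows contributes at most $1$, and $\gamma$ is arbitrary.
\end{proof}

The next lemma is a form of L\"uck's estimate \cite{luck}. Random phases, in the spirit of Godsil and Gutman \cite{gg}, take the place of integrality.

\begin{lemma}\label{lem:luck}
For fixed $\lambda\le1/16$, we have $\EE\tr(\bP_\lambda-\bP_0)\le Ck/\log(1/\lambda)+o(k)$.
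\end{lemma}
\begin{proof}
Let $L(\A)=\log\det(\I+\A\A^*/\lambda)=\frac12\tr\log(\I+\bH^2/\lambda)$. Form $\A_\theta$ by multiplying each entry by an independent uniform phase. A closed walk in a tree crosses each edge equally often in both directions. Hence, for a fixed polynomial $p$, the phases change only $o(k)$ diagonal entries of $p(\bH)$ in expectation. As $\EE\|p(\bH)\|_F^2=O(k)$ with or without phases, Cauchy--Schwarz and Lemma~\ref{lem:poly} give $\EE|L(\A)-L(\A_\theta)|=o(k)$.

Let $\rho$ be the rank of $\A$, and let $\mathbf{B}$ be a non-singular $\rho\times\rho$ submatrix. Then $\det\mathbf{B}_\theta$ is a non-zero multi-affine polynomial in the phases, whose non-zero coefficients have modulus at least $\Delta^{-\rho}$. Apply Jensen's formula $\EE\log|a+be^{\mathrm{i}\theta}|=\log\max(|a|,|b|)$ to one phase at a time. This gives $\EE_\theta\log|\det\mathbf{B}_\theta|\ge-\rho\log\Delta$. By Cauchy--Binet, $e^{L(\A_\theta)}\ge\lambda^{-\rho}|\det\mathbf{B}_\theta|^2$. Summing over the non-zero eigenvalues $z$ of $\A\A^T$, we obtain
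$$\EE\sum_z\log(\lambda+z)=\EE[L(\A)+\rho\log\lambda]\ge-2k\log\Delta-o(k).$$
Let $N$ of these eigenvalues be at most $\sqrt\lambda$. The sum is at most $N\log(2\sqrt\lambda)+\|\A\|_F^2$, so $\EE N\le Ck/\log(1/\lambda)+o(k)$. Finally, $\tr(\bP_\lambda-\bP_0)=\sum_z\lambda/(\lambda+z)\le N+k\sqrt\lambda$.
\end{proof}

Call a column $j$ of $\A$ \emph{$\tau$-bad} if $\sigma_j>\tau$ and $D_j<\sigma_j/(4\Delta^2)$.

\begin{lemma}\label{lem:bad}
Suppose the columns straggle independently, each with probability at least $\delta_0$. For fixed $\tau$ and $\lambda\le\min(\tau/2,1/16)$, the expected number of $\tau$-bad columns is at most
$$\frac{Ck}{\delta_0\sqrt{\tau\log(1/\lambda)}}+o(k).$$
\end{lemma}
\begin{proof}
A superscript $(j)$ will mean that column $j$ is left out. For each column $j$ of $\G$, let $S_j$ be the event
$$\g_j^T\bP_0^{(j)}\g_j<\sum_i\G_{ij}^2(\bP_\lambda^{(j)})_{ii}-\frac{\tau}{4\Delta^2}.$$
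Suppose $j$ survives, $\sigma_j>\tau$, and $S_j$ fails. Since $\bP_\lambda^{(j)}\succeq\bP_\lambda$, we get $D_j\ge(\sigma_j-\lambda-\tau/4)/\Delta^2\ge\sigma_j/(4\Delta^2)$. So every bad column satisfies $S_j$.

Given $\G$, the event $S_j$ is independent of whether $j$ straggles. At the cost of a factor $1/\delta_0$, it therefore suffices to count the stragglers that satisfy $S_j$, and for these the superscripts can be dropped. Put $\mathbf{M}=\bP_\lambda-\bP_0\succeq0$ and $o_j=\sum|(\bP_\lambda)_{ii'}|$, the sum being over distinct $i,i'\sim j$. A straggler satisfying $S_j$ has
$$o_j\ge\tau/(8\Delta^4)\qquad\text{or}\qquad\g_j^T\mathbf{M}\g_j\ge\tau/(8\Delta^2).$$
Discard the $o(k)$ columns on $4$-cycles, so that no pair $i,i'$ occurs in two columns. By Cauchy--Schwarz and Lemma~\ref{lem:off}, the sum of $o_j$ over the remaining stragglers has expectation $o(k)$. For the second alternative,
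$$\sum_j\sqrt{\g_j^T\mathbf{M}\g_j}\le\Delta\sum_id_i\sqrt{\mathbf{M}_{ii}}\le\Delta\Big(\sum_id_i^2\Big)^{1/2}(\tr\mathbf{M})^{1/2}.$$
Markov's inequality and Lemma~\ref{lem:luck} finish the proof.
\end{proof}

\subsection{Comparing Regularized and Optimal Decoding}
The following deterministic inequality is the main step. For a row $i$, let $m_i=1+\sum_{j\sim i}d_j$, computed in $\Gamma(\A)$.

\begin{lemma}\label{lem:flux}
Let $\A$ have entries bounded by $\Delta\ge1$. Let $R\ge1$ be an integer, $\tau=e^{-2R}$, and $0<\lambda\le\tau/R^2$. Let $Z$ be a set of vertices containing all $\tau$-bad columns, and put $Q=\sum_jI_j+\sum_{i\notin Z}m_iJ_i$. Then
$$F_\lambda-F_0\le\frac{7\Delta^2(k+Q)}{R}+2\sqrt{k|B_R(Z)|}.$$
\end{lemma}
\begin{proof}
On the vertices of $\Gamma(\A)$ define the cutoff
$$\varphi_u=\min\Big(1,\frac{\log^+(\sigma_u/\tau)}{R}\Big)\cdot\min\Big(1,\frac{(\operatorname{dist}(u,Z)-1)^+}{R}\Big).$$
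Let $\x$ be an optimal decoding vector and $\y^0=\ones-\A\x$. Then
$$F_\lambda=\y^T\ones=\sum_i(1-\varphi_i)y_i\ones_i+\sum_i\varphi_iy_i(\A\x)_i+\sum_i\varphi_iy_iy_i^0.$$
The last sum is at most $\|\y\|\|\y^0\|\le(F_\lambda+F_0)/2$. Summing the middle term by parts gives
\begin{equation}\label{eq:parts}
\frac{F_\lambda-F_0}{2}\le\sum_i(1-\varphi_i)|y_i|+\sum_j\varphi_jx_j(\A^T\y)_j+\sum_{i\sim j}(\varphi_i-\varphi_j)y_i\A_{ij}x_j.
\end{equation}
We bound the three sums in turn.

If $\varphi_i<1$ and $i\notin B_R(Z)$, then $\sigma_i<e^{-R}$, so $|y_i|\le e^{-R/2}\sqrt{J_i}$ by (\ref{eq:IJ}). Since $\|\y\|^2\le k$ and $e^{-R/2}\le1/R$, the first sum is at most $\sqrt{k|B_R(Z)|}+\sqrt{kQ}/R$.

If $j\notin Z$ and $\sigma_j>\tau$, then $D_j\ge\sigma_j/(4\Delta^2)$, and (\ref{eq:IJ}) gives
\begin{equation}\label{eq:xj}
|x_j|\le2\Delta\sqrt{I_j/\sigma_j}.
\end{equation}
This applies whenever $\varphi_j\ne0$. Also $\|\A^T\y\|^2=\lambda^2\|\x^\lambda\|^2\le\lambda k$. So the second sum is at most $2\Delta\sqrt{\lambda kQ/\tau}\le2\Delta\sqrt{kQ}/R$.

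Consider an edge with $\varphi_i\ne\varphi_j$. One endpoint has $\varphi\neq0$, so neither lies in $Z$. Since $\sigma_j\ge\sigma_i$, we also have $\sigma_j>\tau$, and (\ref{eq:xj}) applies. With $h=\log(\sigma_j/\sigma_i)\ge0$ we have $|\varphi_i-\varphi_j|\le(1+h)/R$. The edge therefore contributes at most
$$\frac{2\Delta^2}{R}(1+h)e^{-h/2}\sqrt{I_jJ_i}\le\frac{4\Delta^2}{R}\sqrt{I_jJ_i}\le\frac{2\Delta^2}{R}\Big(\frac{I_j}{d_j}+d_jJ_i\Big).$$
So the third sum is at most $2\Delta^2Q/R$. Insert these bounds in (\ref{eq:parts}) and use $2\sqrt{kQ}\le k+Q$.
\end{proof}

\begin{theorem}\label{thm:key}
Given $\Delta,C_0,\delta_0,\beta,\epsilon$, there is $\lambda_0>0$ such that the following holds for each $\lambda\in(0,\lambda_0]$. Let $\G$ be tree-like, with columns straggling independently with probabilities at least $\delta_0$. If
$$\limsup\frac1k\EE\sum_jI_j\le\beta\qquad\text{and}\qquad\limsup\frac1k\EE\sum_i\min(m_iJ_i,L)\le\beta\ \text{ for every }L,$$
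then $\limsup\EE(F_\lambda-F_0)/k\le\epsilon$.
\end{theorem}
\begin{proof}
Choose $R$ with $7\Delta^2(1+2\beta)/R\le\epsilon/2$. Let $Z$ consist of the $e^{-2R}$-bad columns and the rows with $m_iJ_i>L$. Then $\limsup\EE Q/k\le2\beta$, and by Lemma~\ref{lem:bad},
$$\limsup\frac{\EE|Z|}{k}\le\frac\beta L+\frac{Ce^R}{\delta_0\sqrt{\log(1/\lambda)}}.$$
By (\ref{eq:ball}), for large $L$ and small $\lambda_0$ the last term in Lemma~\ref{lem:flux} eventually has expectation at most $\epsilon k/2$.
\end{proof}

\section{Codes of Large Girth}

For a general code we verify the hypotheses of Theorem~\ref{thm:key} by averaging over nearby rates of stragglers and of uncoded nodes. The use of a little random side information goes back to Montanari \cite{montanari}. Trading one rate against another is a standard device in percolation \cite{ag}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may delete zero columns, so that $n\le\Delta k$. Consider the code $[\G\mid\I]$, in which the columns of $\G$ straggle with probability $\delta'$ and those of $\I$ survive with probability $\eta$. Let $\Psi_\lambda(\delta',\eta)=\EE F_\lambda/k\in[0,1]$. It increases with $\delta'$ and decreases with $\eta$. Put
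$$\pi=\Big(\frac{\epsilon}{2\Delta}\Big)^\Delta,\qquad\kappa=\delta(1-\delta)\pi,\qquad\mathcal{R}=[\delta,\delta+\kappa]\times[\epsilon/2,\epsilon].$$

We first claim that
\begin{equation}\label{eq:trade}
\Psi_0(\delta',\eta)\le\Psi_0(\delta,0)\qquad\text{on }\mathcal{R}.
\end{equation}
Mark each edge of $\Gamma(\G)$ independently with probability $\epsilon/(2\Delta)$. Each row independently has a marked edge with probability at most $\eta$, so we can couple the choices so that $\be_i$ survives for every such row. A column of $\G$ with all its edges marked then lies in the span of the survivors. The events ``$j$ straggles and has an unmarked edge'' are independent, with probabilities at most $(\delta+\kappa)(1-\pi)\le\delta$. This proves (\ref{eq:trade}).

Differentiating with respect to the probability of each column gives
$$\frac1k\EE\sum_jI_j\le\partial_{\delta'}\Psi_0-\partial_\eta\Psi_0,\qquad\frac1k\EE\sum_iJ_i\le-\partial_\eta\Psi_\lambda.$$
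The second inequality uses that a second copy of $\be_i$ gains no more than the first. Indeed, by (\ref{eq:update}) the first copy changes $y_i$ to $\lambda y_i/\sigma_i$, so the second gains at most $\lambda y_i^2/\sigma_i^2\le y_i^2/\sigma_i$. The average of $\partial_{\delta'}\Psi_0-\partial_\eta\Psi_0-\partial_\eta\Psi_\lambda$ over $\mathcal{R}$ is at most $1/\kappa+4/\epsilon$, and $m_i\le\Delta^2+2$. So for each $\G$ and $\lambda$ there is a point of $\mathcal{R}$ at which both $\frac1k\EE\sum I_j$ and $\frac1k\EE\sum m_iJ_i$ are at most
$$\beta=(\Delta^2+2)(1/\kappa+4/\epsilon).$$

Take $\lambda=\lambda_0$ from Theorem~\ref{thm:key}, with this $\beta$, with $\delta_0=\min(\delta,\frac12)$, with accuracy $\epsilon/2$, and with $C_0$ determined by $\Delta$. Let $t=\lceil\nu/(2\lambda)\rceil$. If no $g$ works for this $t$, there is a sequence of counterexamples with girth tending to infinity. The corresponding sequence $[\G\mid\I]$ is tree-like. Choose $(\delta',\eta)$ as above for each member. Then (\ref{eq:ut}), Theorem~\ref{thm:key} and (\ref{eq:trade}) give
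$$\frac1k\EE\|\bu_t(\A')\|^2\le\Psi_\lambda(\delta,\epsilon)\le\Psi_\lambda(\delta',\eta)\le\Psi_0(\delta',\eta)+\frac\epsilon2+o(1)\le\Psi_0(\delta,0)+\frac\epsilon2+o(1).$$
Since $\Psi_0(\delta,0)=\EE\err(\A)/k$, this is a contradiction.
\end{proof}

\section{Regular Codes and Bernoulli Gradient Codes}

Both families are tree-like with $\Delta=1$. To dispense with the uncoded nodes, and to cover every $\delta$, we bound the quantities $J_i$ directly on $\cT$.

\subsection{The Error on the Tree}
We use the standard fact that, in both families, the empirical distribution of balls of any fixed radius, with stragglers marked, converges in probability. The number of walks of a fixed length from a random vertex has bounded moments of all orders.

\begin{lemma}\label{lem:walk}
For $p(z)=\sum_ac_az^a$, we have $\|p(\A\A^T)\ones\|^2/k\to\sum_{a,b}c_ac_bw_{a+b}$ in $L^1$. For $\lambda>0$, $F_\lambda/k$ converges in $L^1$ to a constant $\cF_\lambda$, and $\cF_\lambda\downarrow\cE$ as $\lambda\downarrow0$.
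\end{lemma}
\begin{proof}
The first claim holds because $\ones^T(\A\A^T)^m\ones$ counts walks of length $2m$ starting at rows. By Lemma~\ref{lem:poly}, we can make $\EE\|\bP_\lambda\ones-p(\A\A^T)\ones\|^2/k$ arbitrarily small, uniformly in $k$, with $p(0)=1$: take the even part of the approximating polynomial and adjust its constant term. So $F_\lambda/k$ converges, and $F_\lambda\ge\|\bP_\lambda\ones\|^2$ gives $\cF_\lambda\ge\cE$. Conversely, a fixed $t$-step decoder has $\EE\|\x\|^2=O(k)$, so $\cF_\lambda\le\cE_t+O_t(\lambda)$.
\end{proof}

Let $N$ and $N'$ be the offspring numbers of a column and of a non-root row of $\cT$. Given the law of a pair $(v,y)$, take independent copies $(v_a,y_a)$ and put
\begin{equation}\label{eq:col}
V=\sum_{a\le N}v_a,\qquad W=\frac1{\lambda+V},\qquad x=W\sum_{a\le N}y_a.
\end{equation}
With independent copies $(W_b,x_b)$ of $(W,x)$, consider the equation
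\begin{equation}\label{eq:row}
(v,y)\stackrel{d}{=}\frac{\big(1,\ 1-\sum_{b\le N'}x_b\big)}{1+\sum_{b\le N'}W_b}.
\end{equation}
Its first coordinate is the resolvent recursion of \cite{bls}. For regular codes, let $(W^\circ,x^\circ)$ be given by (\ref{eq:col}) with $N=s$, and let $(v^\circ,y^\circ)$ be the right side of (\ref{eq:row}) with $N'\sim\mathrm{Bin}(s,q)$. For BGCs the circled and uncircled variables are the same.

\begin{lemma}\label{lem:rec}
For each $\lambda>0$, equation (\ref{eq:row}) has a solution with $\EE y^2<\infty$ such that $((\bP_\lambda)_{ii},y_i)$, at a uniformly random row, converges in law to $(v^\circ,y^\circ)$, jointly with the ball of radius two. Moreover,
\begin{equation}\label{eq:ids}
\cF_\lambda=\EE y^\circ=\EE(y^\circ)^2+q\lambda\EE(x^\circ)^2,\qquad\EE v^\circ=\delta+q\lambda\EE W^\circ,
\end{equation}
and, as a function of the straggler rate,
\begin{equation}\label{eq:deriv}
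\cF_\lambda(\delta_2)-\cF_\lambda(\delta_1)=\int_{\delta_1}^{\delta_2}\EE\big[(x^\circ)^2/W^\circ\big]\,d\delta.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:poly}, $((\bP_\lambda)_{ii},y_i)$ is approximated arbitrarily well in mean square, uniformly in $k$, by a combination of walk counts in a bounded ball around $i$ in $\Gamma(\A)$. Hence $y_i^2$ is uniformly integrable, and the approximations converge in $L^2$ to a function of $\cT$. Let $(v,y)$ be this function evaluated on the subtree of a non-root row. For BGCs that subtree has the law of $\cT$. For regular codes it has the law of $\cT$ given that one specified column at the root straggles.

Take a random row $i$ and remove all columns through it. Given $\G$, this amounts to conditioning on an event of probability $\delta^{d_i}$. As $d_i$ is tight, statements of probability $1-o(1)$ remain so. The rows at distance two from $i$ now carry asymptotically independent copies of $(v,y)$. The entries of $\bP_\lambda$ between them tend to zero by Lemma~\ref{lem:off}, and the isolated row $i$ carries $(1,1)$. Now restore the matrix $\mathbf{C}$ of surviving columns through $i$. This subtracts $\bP_\lambda\mathbf{C}(\lambda\I+\mathbf{C}^T\bP_\lambda\mathbf{C})^{-1}\mathbf{C}^T\bP_\lambda$ from $\bP_\lambda$. In the limit,
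$$\lambda\I+\mathbf{C}^T\bP_\lambda\mathbf{C}=\operatorname{diag}(1/W_b)+\ones\ones^T,\qquad(\mathbf{C}^T\y)_b=1+x_b/W_b.$$
The inverse of the first matrix maps $\ones$ to $(W_b)_b/(1+\sum W_b)$. This gives the formula for $(v^\circ,y^\circ)$. Conditioning on one straggler in the regular case gives (\ref{eq:row}).

Similarly, for a random column $j$, the pair $(\lambda+\g_j^T\bP_\lambda^{(j)}\g_j,\ \g_j^T\y^{(j)})$ converges in law to $(1/W^\circ,\ x^\circ/W^\circ)$. The square of its second coordinate is uniformly integrable. For regular codes this follows from the same property of $y_i^2$. For BGCs, $\g_j$ is independent of $\y^{(j)}$, so the second moment converges to $s\EE y^2+s^2(\EE y)^2$, which is that of the limit. If $j$ survives, then $x_j^\lambda$ is the ratio of the second coordinate to the first, and $(\lambda\I+\A^T\A)^{-1}_{jj}$ is the reciprocal of the first. Now (\ref{eq:ids}) follows from
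$$F_\lambda=\ones^T\y=\|\y\|^2+\lambda\|\x^\lambda\|^2,\qquad\tr\bP_\lambda=k-r+\lambda\tr(\lambda\I+\A^T\A)^{-1},$$
where $r$ is the number of survivors. Finally, (\ref{eq:update}) gives
$$\partial_\delta\EE F_\lambda=\sum_j\EE\frac{(\g_j^T\y^{(j)})^2}{\lambda+\g_j^T\bP^{(j)}_\lambda\g_j}\le\frac{(s^2+s)k}{\delta\lambda},$$
and (\ref{eq:deriv}) follows by dominated convergence.
\end{proof}

Put $\cI=x^2/W$ and $\cJ=y^2/v$. Cauchy--Schwarz applied to (\ref{eq:col}) and (\ref{eq:row}) gives
\begin{equation}\label{eq:cs}
\cI\le\sum_{a\le N}\cJ_a,\qquad\cJ\le1+\sum_{b\le N'}\cI_b,
\end{equation}
and likewise for the circled variables.

\begin{lemma}\label{lem:crit}
Suppose $\EE\cI$ is bounded, uniformly over small $\lambda$ and over straggler rates near $\delta$. Then $\err(\A)/k\to\cE$ in $L^1$. This also holds for a uniformly random set of $\lfloor qk\rfloor$ survivors.
\end{lemma}
\begin{proof}
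By (\ref{eq:cs}), $\EE\cJ$ and $\EE[(x^\circ)^2/W^\circ]$ are also uniformly bounded. By (\ref{eq:deriv}), $\cF_\lambda$ is then Lipschitz near $\delta$, with a constant $C$ independent of $\lambda$. Let $m$ be the value of $m_i$ at the root of $\cT$. Lemma~\ref{lem:rec} and (\ref{eq:cs}) give
$$\limsup\frac1k\EE\sum_i\min(m_iJ_i,L)\le\EE\big[m(y^\circ)^2/v^\circ\big]\le\EE[m^2]\,(1+\EE\cJ).$$
So the second hypothesis of Theorem~\ref{thm:key} holds near $\delta$, with $\beta$ independent of $\lambda$.

Suppose $\EE F_0/k\to\cE'$ along a subsequence, and fix a small $\kappa>0$. We have $\EE\sum_jI_j\le\partial_\delta\EE F_0$, and the right side has integral at most $k$. By Fatou's lemma there are a rate $\delta'\in[\delta-\kappa,\delta]$ and a further subsequence on which $\EE\sum_jI_j\le2k/\kappa$ at that rate. Apply Theorem~\ref{thm:key} there with accuracy $\kappa$. For small $\lambda$, monotonicity in the rate gives
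$$\cE'\ge\cF_\lambda(\delta')-\kappa\ge\cF_\lambda(\delta)-(C+1)\kappa\ge\cE-(C+1)\kappa.$$
Hence $\liminf\EE F_0/k\ge\cE$. Together with $F_0\le F_\lambda$ and Lemma~\ref{lem:walk}, this gives convergence in $L^1$. The same argument applies at nearby rates, and $\cE$ is Lipschitz there. Coupling with the rates $\delta\pm\kappa$ gives the last claim.
\end{proof}

\subsection{Optimal Error of Regular Codes}
\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Assume $\lambda\le\delta s$. Taking $\x=\ones/(qs)$ shows that $\cF_\lambda\le(\delta+\lambda/s)/(qs)\le2\delta/(qs)$. The law of $y$ is that of $y^\circ$ given an event of probability $\delta$, so $\EE y^2\le2/(qs)$.

By the inequality of arithmetic and harmonic means, $W\le(s-1)^{-2}\sum_a1/v_a$. Then (\ref{eq:row}) gives $\EE[1/v]\le1+q\,\EE[1/v]$. This expectation is finite because $1/v\le1+s/\lambda$. We also apply the same inequality of means to $V^2\ge\sum_{a\ne a'}v_av_{a'}$. Together these give
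\begin{equation}\label{eq:regmom}
\EE[1/v]\le\frac1\delta,\qquad\EE W\le\frac1{(s-1)\delta},\qquad\EE V^{-2}\le\frac1{(s-1)(s-2)\delta^2}.
\end{equation}
Since $s-1\ge2$, we have $\cI\le s\sum_ay_a^2/v_{a+1}$ with indices taken cyclically, and the two factors of each term are independent. So $\EE\cI\le s^2\EE y^2/\delta$, and Lemma~\ref{lem:crit} proves the convergence.

Dropping $v_a$ from the denominator of the term $y_a$ gives
$$q\,\EE(x^\circ)^2\le qs^2\,\EE y^2\,\EE V^{-2}\le\frac9{\delta^2s}.$$
As $\partial_\lambda F_\lambda=\|\x^\lambda\|^2$, integration gives $\cF_\lambda\le\cE+9\lambda/(\delta^2s)$. This is also trivially true for $\lambda>\delta s$. The bound for $\bu_t$ now follows from (\ref{eq:ut}).

It remains to estimate $\cE$. Regularity gives $k-F_\lambda=s\sum_jx_j^\lambda$ and $sF_\lambda=\sum_j\g_j^T\y$, the latter sum being over all columns of $\G$. Separating stragglers from survivors and taking limits,
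\begin{equation}\label{eq:regid}
1-\cF_\lambda=qs\,\EE x^\circ,\qquad s\cF_\lambda=\delta s\,\EE y+q\lambda\,\EE x^\circ.
\end{equation}
In particular $\EE y\to\cE/\delta$ as $\lambda\to0$. With $(v,y)$ independent of $V$,
$$\EE x^\circ=s\,\EE\frac{y}{\lambda+v+V}=s\,\EE y\,\EE W+O_\delta(s^{-3/2}),$$
since the error is at most $s\,\EE|y|\,\EE V^{-2}$. By (\ref{eq:update}) and exchangeability,
$$\EE v-\EE v^\circ=q\,\EE\frac{v^2}{\lambda+v+V}\le\frac1s.$$
So $\EE v\le\delta+1/s+o(1)$ as $\lambda\to0$. Jensen's inequality and (\ref{eq:regmom}) then give $\EE W=(1+O_\delta(1/s))/(s\delta)$ for small $\lambda$. The first identity in (\ref{eq:regid}) becomes
$$\frac{1-\cE}{qs}=\big(1+O_\delta(1/s)\big)\frac{\cE}{\delta^2}+O_\delta(s^{-3/2}),$$
which gives the stated formula.
\end{proof}

\subsection{Optimal Error of Bernoulli Gradient Codes}
A BGC has columns of degree one, so $v$ is of order $\lambda$ with positive probability and (\ref{eq:regmom}) fails. We show instead that large values of $\cI$ propagate subcritically. We repeatedly use the Mecke formula: if $\xi$ is a collection of $\mathrm{Poi}(c)$ independent copies of $\zeta$, then $\EE\sum_{\zeta_a\in\xi}f(\zeta_a,\xi)=c\,\EE f(\zeta,\xi\cup\{\zeta\})$ with $\zeta$ independent of $\xi$.

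Put $c=qs<s$ and
$$\Phi(\alpha)=\exp(-ce^{-s\alpha}),\qquad U(\alpha)=\alpha-q\,\PP(\mathrm{Poi}(s\alpha)\ge2).$$
The next two lemmas adapt the analysis of the rank in \cite{ks,bls}.

\begin{lemma}\label{lem:fix}
The largest fixed point $\alpha_*$ of $\Phi$ satisfies $\Phi'(\alpha_*)<1$, and $U(\alpha)<U(\alpha_*)$ for every other fixed point $\alpha$.
\end{lemma}
\begin{proof}
At a fixed point put $X=s\alpha$ and $Y=ce^{-X}$. Then $X=se^{-Y}$ and $\Phi'(\alpha)=XY$. Fixed points correspond to critical points of
$$h(X)=X+X\log(s/X)+ce^{-X},\qquad X>0,$$
and at such a point $h(X)=X+XY+Y=sU(\alpha)+c$. The function $h$ attains its maximum at a critical point. Let $X$ be any maximizer. If $X<Y$, then
$$h(Y)-h(X)=Y\log(s/c)-X(1-c/s)>0,$$
which is impossible. So $X\ge Y$, and the same holds at all larger fixed points.

At a fixed point with $X\ge Y$ we have $Xe^{-X}=XY/c>XY/s=Ye^{-Y}$. Thus $X>Y$, and the logarithmic mean $(X-Y)/\log(X/Y)$ is less than $1$. The geometric mean is smaller, so $XY<1$. Two consecutive fixed points cannot both have $\Phi'<1$. Hence the maximizer is the largest fixed point.
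\end{proof}

\begin{lemma}\label{lem:scales}
Along any sequence with $\lambda\to0$ and straggler rates tending to $\delta$, every limit in law $(v_0,\rho_0)$ of $(v,\lambda/v)$ satisfies $\PP(v_0>0)=\PP(\rho_0=0)=\alpha_*$.
\end{lemma}
\begin{proof}
Let $\alpha=\PP(v_0>0)$ and $\alpha'=\PP(\rho_0=0)\ge\alpha$. We take limits in $[0,\infty]$. The limit $W_0=1/V_0$ of $W$ is infinite with probability $e^{-s\alpha}$, so (\ref{eq:row}) gives $\alpha=\Phi(\alpha)$. The limit of $\lambda W=(1+\sum_av_a/\lambda)^{-1}$ is positive with probability $e^{-s\alpha'}$, and $\lambda/v=\lambda+\sum_b\lambda W_b$. So $\alpha'=\Phi(\alpha')$ as well.

Now use $1-v=\sum_bW_b/(1+\sum_bW_b)$ and apply the Mecke formula twice. With $v_0$ independent of $V_0$,
$$\alpha-\EE v_0=c\,\EE\Big[\frac{v_0}{v_0+V_0};\ v_0>0,\ V_0>0\Big]=q\,\PP(\mathrm{Poi}(s\alpha)\ge2).$$
That is, $\EE v_0=U(\alpha)$.

For a lower bound, run the peeling decoder, which in each round recovers every row that is the only unrecovered row of some column. By density evolution \cite{ru}, the fraction of rows unrecovered after $\ell$ rounds tends to the iterate $\alpha_\ell=\Phi^{\circ\ell}(1)$, and $\alpha_\ell\downarrow\alpha_*$. A column with an unrecovered row after $\ell+1$ rounds must have at least two rows that are unrecovered after $\ell$ rounds run without it. The rank of $\A$ is at most the number of recovered rows plus the number of such columns. Since $\tr\bP_\lambda\ge k-\operatorname{rank}\A$,
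$$\EE v\ge\alpha_{\ell+1}-q\,\PP(\mathrm{Poi}(s\alpha_\ell)\ge2)\longrightarrow U(\alpha_*)\qquad(\ell\to\infty).$$
This holds for every $\lambda$ and every rate. As $\Phi'(\alpha_*)<1$, the point $\alpha_*$ depends continuously on the rate. So $U(\alpha)\ge U(\alpha_*)$, and Lemma~\ref{lem:fix} gives $\alpha=\alpha_*$. Then $\alpha'=\alpha_*$ too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bgc}]
Suppose the hypothesis of Lemma~\ref{lem:crit} fails. Then $\EE\cI\to\infty$ along a sequence as in Lemma~\ref{lem:scales}, and we may assume that $(v,\lambda/v)$ converges in law. Each term of the sequence is finite, because $\cI\le(\sum y_a)^2/\lambda$. Fix $\gamma,K>0$.

Call a child $b$ in (\ref{eq:row}) \emph{heavy} if $\lambda W_b\ge1/K$. The other children have total $W$ at most $N'/(K\lambda)$. Split $1-\sum x_b$ into their contribution and the rest, use $(\xi+\xi')^2\le(1+\gamma)\xi^2+(1+1/\gamma)\xi'^2$, and apply Cauchy--Schwarz to each part:
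$$\cJ\le(1+\gamma)\min\Big(1,\frac{N'v}{K\lambda}\Big)\sum_b\cI_b+(1+1/\gamma)\Big(1+\sum_{b\text{ heavy}}\cI_b\Big).$$
Similarly, splitting (\ref{eq:col}) according to whether $v_a\ge1/K$,
$$\cI\le(1+\gamma)\min\Big(1,\frac{NW}{K}\Big)\sum_a\cJ_a+(1+1/\gamma)\sum_{a:\,v_a\ge1/K}\cJ_a.$$
A heavy child has $\cI_b\le K\lambda x_b^2$, and $v_a\ge1/K$ implies $\cJ_a\le Ky_a^2$. By (\ref{eq:ids}), the last sum in each display has expectation at most $sK$. Adding a child only decreases $v$ or $W$, so the Mecke formula gives
$$\EE\cJ\le(1+\gamma)c\pi_1\EE\cI+O(1),\qquad\EE\cI\le(1+\gamma)s\pi_2\EE\cJ+O(1).$$
Here the constants depend only on $s,\gamma,K$, and
$$\pi_1=\EE\min\Big(1,\frac{(N'+1)v}{K\lambda}\Big),\qquad\pi_2=\EE\min\Big(1,\frac{(N+1)W}{K}\Big).$$
Take upper limits along the sequence and then let $K\to\infty$. By Lemma~\ref{lem:scales}, the results are at most $\PP(\rho_0=0)=\alpha_*$ and $\PP(W_0=\infty)=e^{-s\alpha_*}$, respectively. But $cs\alpha_*e^{-s\alpha_*}=\Phi'(\alpha_*)<1$. So for small $\gamma$ and large $K$, the product $(1+\gamma)^2cs\pi_1\pi_2$ is eventually bounded away from $1$ from below. Then $\EE\cI$ is bounded, a contradiction. Lemma~\ref{lem:crit} now gives the convergence.

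To estimate $\cE$, write $y=v-v\sum_bx_b$ and apply the Mecke formula twice. With $(v,y)$, $v'$ and $V$ independent and $v'\stackrel{d}{=}v$,
$$\cF_\lambda=\EE v-cs\,\EE\frac{yv'}{\lambda+v+v'+V}.$$
Since $v,v'\le1$, deleting $v$ from the denominator changes the last expectation by at most $\EE|y|\cdot\EE(1+V)^{-2}$. Also $s\,\EE[v'/(\lambda+v'+V)]=1-\lambda\EE W$, again by the Mecke formula. As $\EE v\ge\delta$, a Chernoff bound gives $\PP(V<s\delta/2)\le e^{-s\delta/8}$. Hence $\EE(1+V)^{-2}=O_\delta(s^{-2})$ and $\limsup_{\lambda\to0}\lambda\EE W\le e^{-s\delta/8}$. Using (\ref{eq:ids}) and letting $\lambda\to0$, we find
$$(1+qs)\,\cE=\delta+O_\delta\big(\sqrt{\cE}+se^{-s\delta/8}\big).$$
This first gives $\cE=O_\delta(1/s)$, and then the stated formula.
\end{proof}

\section{Codes with Short Cycles}

Without the girth assumption, the two decoders can be as far apart as possible. The example is a real analogue of the three-dimensional toric code (see \cite{dklp}), whose global degrees of freedom withstand sparse random damage.

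\begin{theorem}\label{thm:curl}
There are a constant $C$ and codes $\G$ with $k\to\infty$, $n=(1+o(1))k$, entries in $\{0,\pm1\}$ and at most four non-zero entries per row and column, such that for all $\delta,\epsilon\le1/10$, $\nu\ge17$ and $t=o(k^{1/3})$,
$$\EE\,\err(\A)\le C\delta k,\qquad\EE\|\bu_t(\A')\|^2\ge(1-C\epsilon-o(1))k.$$
\end{theorem}
\begin{proof}
Let the rows be the unit squares and the columns the edges of $\mathbb{Z}^3$ in $[0,L]^3$. Let $(\G\x)_i$ be the circulation of $\x$ around square $i$, oriented by its positive normal. Then $\|\G\|\le4$. In bond percolation on $\mathbb{Z}^3$ with parameter at most $1/10$, cluster sizes have bounded second moments, also given that one edge is open. This follows by comparison with a subcritical branching process.

The field $h(p)=(p_3,p_1,p_2)$ has curl $(1,1,1)$, so its line integrals along edges solve $\G\x=\ones$. Choose a vertex $o_K$ in each cluster $K$ of straggling edges. Subtract from $\x$ the discrete gradient of the function that equals $\langle h(o_K),p\rangle$ on $K$. This preserves $\G\x=\ones$. On a straggling edge of $K$, the new entry is a line integral of $h(p-o_K)$, so it is at most $|K|$ in absolute value. Setting these entries to zero gives a decoding vector with expected error at most $C\delta k$.

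For the lower bound, view the squares as edges of the dual lattice. If $\mathbf{z}$ is the discrete gradient of a function on the dual lattice, then $\G^T\mathbf{z}$ vanishes except on the $O(L^2)$ boundary edges. The gradient of $p_1+p_2+p_3$ is $\ones$. Consider the clusters formed by the dual edges $i$ for which $\be_i$ was appended. On each cluster replace $p_1+p_2+p_3$ by its value at one point of that cluster, and let $\mathbf{z}$ be the resulting gradient. Then $z_i=0$ whenever $\be_i$ was appended, and
$$\EE\|\mathbf{z}-\ones\|^2\le C\epsilon k,\qquad\EE\|\A'^T\mathbf{z}\|^2=O(L^2).$$
Write $\bu_t=\ones-\A'\x_t$ with $\x_t$ in the row space of $\A'$. Since $(1-(1-\zeta/\nu)^t)^2/\zeta\le t/\nu$ for $\zeta\in(0,\nu]$, we have $\|\x_t\|^2\le tk$. Finally,
$$\|\bu_t\|^2\ge2\mathbf{z}^T\bu_t-\|\mathbf{z}\|^2=k-\|\mathbf{z}-\ones\|^2-2(\A'^T\mathbf{z})^T\x_t,$$
and the last term has expectation $O(L\sqrt{tk})=o(k)$.
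\end{proof}

\begin{remark}\rm
The uncoded nodes in Theorem~\ref{thm:main} are also needed. Let the rows be the vertices of a cubic graph of girth $g\to\infty$. Take a column $\be_i-\be_{i'}$ for each edge, and include each $\be_i$ as a column of $\G$ with probability $g^{-1/2}$. Then $\EE\|\A^T\ones\|^2=o(k)$, so $\EE\|\bu_t(\A)\|^2=k-o(k)$ for fixed $t$. If $\delta<1/2$, a positive fraction of the vertices lie in clusters of at least $g/3$ vertices joined by surviving edges. Almost all such clusters contain a surviving $\be_i$, and optimal decoding recovers these exactly. So $\EE\,\err(\A)\le(1-\Omega(1))k$.
\end{remark}

\section{Conclusion and Open Problems}

For Bernoulli codes and regular codes, walk counts on a tree determine the optimal decoding error, and decoders running in linear time approach it. For an arbitrary bounded code of large girth, iterative decoding matches the optimal error once a few uncoded nodes are added. Several questions remain.

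\bigskip
{\bf The number of iterations:} For fixed $\Delta$ and $\delta$, our proof of Theorem~\ref{thm:main} gives a value of $t$ that is doubly exponential in a power of $1/\epsilon$. For regular codes $O(1/\epsilon)$ iterations suffice. We do not know the correct dependence in general.

\bigskip
{\bf Growing loads:} We fix $s$ before letting $k\to\infty$. It would be useful to have a version of Theorem~\ref{thm:main} that is uniform in the degree, with small overlaps between nodes in place of large girth.

\bigskip
{\bf Which short cycles matter:} Girth enters the proof of Theorem~\ref{thm:main} only through Lemma~\ref{lem:bad}. In the code of Theorem~\ref{thm:curl}, local dependencies among the rows and among the columns occupy the same region of the graph. Is this the only obstruction to iterative decoding?

\end{document}
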